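# Exact convergence rates of accompanying laws for projection estimates of Lévy densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal deviation of a projection estimate of a Lévy density, built on $m$ cells from observations with step $\Delta$ and horizon $T$. Gaussian accompanying laws are known to approximate its distribution at some polynomial rate. We find the exact rate and the leading term of the error. Apart from a sampling term $\Delta\ln m$, the rate is $m\ln^3m/T+m^{-2}\ln^2m$ for Legendre polynomials and $m\ln^3m/T+m^{-3/2}\ln m$ for the trigonometric basis. No sequence of laws that is independent of the process does better. For Legendre polynomials we also expand the distribution of the deviation from the true density. This gives confidence bands with distribution-free critical values and coverage error $O(T^{-2/3}\ln^{8/3}T)$.

## 1. Introduction

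Let $X$ be a real Lévy process whose Lévy measure $\nu$ has a density $s$. We observe $X_0,X_\Delta,\dots,X_{n\Delta}$, where $\Delta\to0$ and $T=n\Delta\to\infty$. To estimate $s$ on an interval $D=[a,b]$ not containing $0$, we split $D$ into $m$ cells of length $\delta$ and project on a fixed number of basis functions in each cell. The uniform accuracy of the resulting estimate $\hat s_n$ is described by
$$
\mathcal Z_n=\sup_{x\in D}\frac{|\hat s_n(x)-\mathbb E\hat s_n(x)|}{\sqrt{s(x)}},\qquad 
\mathcal D_n=\sup_{x\in D}\frac{|\hat s_n(x)-s(x)|}{\sqrt{s(x)}} .
$$
Throughout, $N=T\delta$ and $L=\ln m$. The number of increments in one cell is of order $N$.

Figueroa-López [7] proved a Gumbel limit theorem for piecewise constant and piecewise linear estimates. Konakov and Panov [12] treated the trigonometric basis, Legendre polynomials of any degree and Haar wavelets, assuming $m^2\ln n=o(T)$. Since convergence to the Gumbel law is logarithmically slow, they turned, as in [14], to accompanying laws. Their Theorem 3.7 states an error $O(m^{-\beta})$ for the trigonometric basis, with an unspecified $\beta>0$.

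Konakov, Panov and Piterbarg [13] constructed accompanying laws for Legendre polynomials and some other bases, in the i.i.d. density model. With the sample size denoted by $T$, their error bound contains $N^{-1/2}\ln T+m^{-1/2}\sqrt{\ln T}$, so it is never better than $T^{-1/4}$. General strong approximations [5] and sharp high-dimensional central limit theorems [6] also stop at the order $N^{-1/2}$. Bootstrap bands for a spectral estimate of $s$ are given in [10].

Smaller errors come from Edgeworth expansions, whose first term classically vanishes on symmetric sets. Their use for confidence bands goes back to Hall [9]. Koike [11] obtained an expansion over high-dimensional rectangles with a remainder that corresponds to $L^3/N$ up to a logarithm, for summands with Stein kernels and a nonsingular covariance. The preprints [1, 2] give further expansions for maxima of finitely many coordinates. In our problem the supremum runs over a continuum, the summands have an atom, and one coordinate is lattice. Moreover, $L^3/N$ is only one part of the true error.

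Our main result is an asymptotic formula, with explicit constants, for the difference between the distribution of $\mathcal Z_n$ and its Gaussian accompanying law. The terms have the following orders.

| Basis | Non-normality | Variation of $s$ in a cell | Sampling |
|---|---|---|---|
| trigonometric | $L^3/N$ | $L/m^{3/2}$ | $L\Delta$ |
| Legendre, degree $\ge1$ | $L^3/N$ | $L^2/m^2$ | $L\Delta$ |
| Haar | $L^3/N+O(\sqrt{L/N})$ | $L/m$ | $L\Delta$ |

The formula holds whenever $m\ln^3m=o(T)$. In the first two cases no distribution-free sequence of laws has a better rate. For Legendre polynomials both terms of the bound in [13] are squared, up to logarithms, and the same happens to the bias in $\mathcal D_n$. We assume two derivatives of $s$ near $D$, where [12] uses one.

Section 2 fixes the notation and Section 3 states the results. Sections 4–6 treat the three bases, and Section 7 contains a discussion. The technical proofs are in the Appendix.

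## 2. Set-up

**Collections of basis functions.** Let $I=[-\frac12,\frac12]$; integrals in $t$ are taken over $I$. Fix $J\ge0$ and put $d=J+1$. Let $\psi=(\psi_0,\dots,\psi_J)$ be an orthonormal system in $L^2(I)$ of continuous, piecewise $C^1$ functions with $\psi_0\equiv1$. Write $\Pi$ for the orthogonal projection on its span, and put
$$\sigma^2=\max_{t\in I}|\psi(t)|^2\ge d .$$
The three bases considered in [12] are as follows.

(i) *Trigonometric basis.* Here $J\ge2$ is even and the functions are $1$, $\sqrt2\cos2\pi jt$, $\sqrt2\sin 2\pi jt$, $1\le j\le J/2$. Then $\sigma^2=J+1$.

(ii) *Legendre polynomials.* Here $J\ge1$ and $\psi_j(t)=\sqrt{2j+1}\,P_j(2t)$. Then $\sigma=J+1$.

(iii) *Haar wavelets.* The two Haar functions on each cell span the same space as the indicators of the half-cells. After doubling $m$, this is the case $J=0$, $\sigma=1$.

**Projection estimates.** Let $x_1,\dots,x_m$ be the centres of the cells. Put $\varphi_{j,p}(x)=\delta^{-1/2}\psi_j((x-x_p)/\delta)$ on the $p$th cell and $\varphi_{j,p}=0$ elsewhere. The estimate is
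$$
\hat s_n(x)=\frac1T\sum_{j,p}\ \sum_{k=1}^n\varphi_{j,p}(X_{k\Delta}-X_{(k-1)\Delta})\,\varphi_{j,p}(x).
$$

**Assumptions.** The following conditions are always in force.

**(A1)** The density $s$ is bounded outside every neighbourhood of $0$. It is positive and $C^2$ on an open interval containing $D$.

**(A2)** $m\to\infty$, $L^3/N\to0$, and $T\le n^{\varkappa}$ for some $\varkappa<1$.

In particular, $m\le n$ for large $n$, and $L\Delta\to0$. Constants may depend on the process, $D$, $\psi$ and $\varkappa$. We need a version of the small-time expansions of [8, 17], which is proved in Appendix A.1.

**Lemma 2.1.** *There are a continuous function $s_1$ on $D$, determined by the process, and functions $s_\Delta=s+\Delta s_1+o(\Delta)$, uniformly on $D$, with the following properties.*

*(a) On $D$, the law of $X_\Delta$ equals $\Delta s_\Delta(x)dx$ plus a measure of mass $O(\Delta^2n^{-5})$.*

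*(b) The increments falling in $D$ can be coupled with a Poisson process on $D$ of intensity $Ts_\Delta$ so that the two coincide with probability $1-O(\Delta)$.*

For a compound Poisson process with bounded $s$ and no drift, conditioning on the number of jumps gives $s_1=\frac12s*s-\nu(\mathbb R)s$.

## 3. Main results

For $\tau=(t,\iota)\in I\times\{-1,1\}$ put $v(\tau)=\iota\psi(t)/\sigma$, and abbreviate $v(t)=v(t,1)$. Define a norm on $\mathbb R^d$ by
$$\|z\|=\max_\tau z\cdot v(\tau)\le|z|.$$
Let $Z$ be a standard normal vector in $\mathbb R^d$, and let
$$
Q(u)=\mathbb P\{\|Z\|>u\},\qquad A_m(u)=(1-Q(u))^m .
$$
The accompanying law $A_m$ does not depend on the process. It is the Gaussian law that appears in [12, Proposition 3.1] and [13, Proposition 1]. We compare it with
$$
F_n(u)=\mathbb P\{\sqrt N\,\mathcal Z_n\le\sigma u\},\qquad F_n^*(u)=\mathbb P\{\sqrt N\,\mathcal D_n\le\sigma u\}.
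$$

We first reduce the problem for one cell to a Gaussian computation. Let $\mathbb P_u,\mathbb E_u$ denote probability and expectation given $\|Z\|>u$, and let
$$\mathcal U_m=\{u:\ m^{-3}\le-\ln A_m(u)\le3L\}.$$
For a Poisson process $\{t_i\}$ on $I$ with intensity $\Lambda f(t)$ and a continuous function $\gamma(\tau)$, put
$$
S=\frac1{\sqrt\Lambda}\Big(\sum_i\psi(t_i)-\Lambda\int\psi f\,dt\Big),\qquad
\|z\|_\gamma=\max_\tau e^{\gamma(\tau)}z\cdot v(\tau),\qquad \Gamma(z)=\ln\frac{\|z\|_\gamma}{\|z\|}.
$$
Finally, let $H=h_3+h_2+(|z|^2-d)\Gamma$, where
$$
h_3(z)=\frac1{6\sqrt\Lambda}\int\big[(z\cdot\psi)^3-3(z\cdot\psi)|\psi|^2\big]dt,\qquad
h_2(z)=\frac12\int\big[(z\cdot\psi)^2-|\psi|^2\big](f-1)\,dt .
$$
Under $\mathbb E_u$ these functions are evaluated at $Z$.

**Proposition 3.1.** *Suppose that*
$$L^{3/2}\Lambda^{-1/2}+L\sup|f-1|+L\sup|\gamma|+L/m\le\epsilon\to0 .$$
*Then, uniformly in $u\in\mathcal U_m$ and in such $\Lambda,f,\gamma$,*
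$$
\frac{\mathbb P\{\|S\|_\gamma>u\}}{Q(u)}=1+\mathbb E_uH+\frac12\mathbb E_uH^2+O\Big(\epsilon^3+\frac{\epsilon^2}L+\omega\Big),\tag{1}
$$
*where $\omega=m^{5/2-2\sigma^2}$ if $J\ge1$, and $\omega=\sqrt{L/\Lambda}$ if $J=0$.*

The proof is given in Appendix A.2. A first consequence holds for a general basis.

**Theorem 3.2.** *For every basis of Section 2 with $J\ge1$,*
$$\sup_u|F_n(u)-A_m(u)|=O\big(L^3/N+L/m+L\Delta\big).$$

For the bases (i)–(iii) we identify the error. Write $\langle g\rangle=(b-a)^{-1}\int_Dg(x)dx$.

**Theorem 3.3.** *Put*
$$
\rho_n=\frac{L^3}N+\vartheta_m+L\Delta,\qquad
\mathcal E_n=\frac{k_J^2L^3}{9N}\Big\langle\frac1s\Big\rangle+\mathcal G_m+L\Delta\Big\langle\frac{s_1}s\Big\rangle,
$$
*where*

*(i) for the trigonometric basis,*
$$\vartheta_m=\frac L{m^{3/2}},\qquad \mathcal G_m=\frac{2L\delta^{3/2}}{\pi\sqrt{3J(J+2)}}\Big\langle\Big|\frac{s'}s\Big|^{3/2}\Big\rangle,\qquad k_J=\frac{3d^2+1}{4d^{3/2}};$$

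*(ii) for Legendre polynomials,*
$$\vartheta_m=\frac{L^2}{m^2},\qquad \mathcal G_m=\frac{L^2\delta^2}{8d^2}\Big\langle\Big(\frac{s'}s\Big)^2\Big\rangle,\qquad k_J=\frac1{2d^3}\int_{-1}^1\Big(\sum_{j=0}^J(2j+1)P_j(y)\Big)^3dy>0;$$

*(iii) for Haar wavelets, $\vartheta_m=L/m$, $\ \mathcal G_m=\frac12L\delta\,\langle|s'/s|\rangle$ and $k_0=1$.*

*In cases (i) and (ii), uniformly in $u\in\mathbb R$,*
$$
\boxed{F_n(u)=A_m(u)+\mathcal E_n\,A_m(u)\ln A_m(u)+o(\rho_n),}\tag{2}
$$
*with $0\ln0=0$. In particular, $\sup_u|F_n-A_m|=e^{-1}|\mathcal E_n|+o(\rho_n)$. In case (iii) the same holds with an additional remainder $O(\sqrt{L/N})$, whose order cannot be improved in general.*

The dependence of $\mathcal E_n$ on the process rules out a better choice of accompanying laws.

**Corollary 3.4.** *Consider case (i) or (ii), and let $s$ be non-constant on $D$. There are $c>0$ and a compound Poisson process satisfying (A1), with corresponding distribution function $\tilde F_n$, such that for all large $n$ and every function $B$,*
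$$\max\Big\{\sup_u|F_n-B|,\ \sup_u|\tilde F_n-B|\Big\}\ge c\rho_n .$$

*Proof.* By reflection we may assume $a>0$. Take $\tilde s=c_1\mathbf 1_{(a/2,2b)}+c_2\mathbf 1_{(2b,3b)}$ with $c_1>\max_Ds$. Then $\langle1/\tilde s\rangle<\langle1/s\rangle$ and $\tilde{\mathcal G}_m=0$. On $D$ the function $\tilde s*\tilde s$ does not depend on $c_2$, so $\langle\tilde s_1/\tilde s\rangle<\langle s_1/s\rangle$ for large $c_2$. Hence $\mathcal E_n-\tilde{\mathcal E}_n\ge c'\rho_n$. Now apply (2) to both processes at the point where $A_m(u)=e^{-1}$. ∎

Let $T=n^\varkappa$ with $\varkappa\le3/5$. In case (i), $m\asymp(T/\ln^2T)^{2/5}$ gives the smallest rate, $\rho_n\asymp T^{-3/5}\ln^{11/5}T$. In case (ii), the best choice is $m\asymp(T/\ln T)^{1/3}$, and it gives $\rho_n\asymp T^{-2/3}\ln^{8/3}T$.

The next theorem concerns the deviation from $s$ itself.

**Theorem 3.5.** *Consider case (ii), and let $s$ be $C^r$ near $D$ for an integer $2\le r\le J+1$. Suppose that*
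$$\rho_n^*=L^3/N+L^2/m^2+NL(\Delta+m^{-r})^2\to0 .$$
*Put $B_\pm=\Delta s_1-(\pm1)^rc_r\delta^rs^{(r)}$, where $c_r=r!/(2r)!$ if $r=J+1$ and $c_r=0$ otherwise. Then, uniformly in $u\in\mathbb R$,*
$$
\boxed{F_n^*(u)=A_m(u)+\mathcal E_n^*\,A_m(u)\ln A_m(u)+o(\rho_n^*),}
$$
*where*
$$
\mathcal E_n^*=\frac L2\sum_\pm\Big\langle\frac1s\Big(\frac{k_JL}{3\sqrt N}+\frac{\sqrt N\,B_\pm}{d}\Big)^2\Big\rangle+\mathcal G_m\ \ge0 .
$$

Define $u_\eta$ by $A_m(u_\eta)=1-\eta$. The band $\{y>0:|\hat s_n(x)-y|\le\sigma u_\eta\sqrt{y/N}\}$, $x\in D$, therefore covers $s$ with probability
$$1-\eta+\mathcal E_n^*(1-\eta)\ln(1-\eta)+o(\rho_n^*).$$
For $T=n^\varkappa$, $\varkappa\le3/5$ and $m\asymp(T/\ln T)^{1/3}$, the coverage error is $O(T^{-2/3}\ln^{8/3}T)$ under (A1) alone. For pointwise intervals, a similar quadratic dependence on the bias appears in [4].

**Proof of Theorem 3.2 and the common part of Theorems 3.3 and 3.5.** Here $\rho_n$ denotes the rate in the theorem being proved. In every case $\rho_n\to0$ and $L^3/N+L^2/m^2+L\Delta=O(\rho_n)$. All estimates are uniform over the cells and over $u\in\mathcal U_m$.

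**1.** *The Gaussian tail.* We have $2(1-\Phi(u))\le Q(u)\le\mathbb P\{|Z|>u\}$, so $\ln Q(u)=-u^2/2+O(\ln u)$. Thus $(2-o(1))L\le u^2\le(8+o(1))L$ on $\mathcal U_m$. On the subset $\mathcal U_m'$ where $-\ln A_m\ge1/L$, we have $u^2\sim2L$ uniformly. For fixed $k\ge0$ and $\eta>0$ there is also $c>0$ such that, for large $m$,
$$
\mathbb E\big[|Z|^ke^{|Z|^2/L};\ |Z|>(1+\eta)u\big]\le m^{-c}Q(u).\tag{3}
$$
Put $\theta=Z/|Z|$. Under $\mathbb P_u$ we have $u<\|Z\|\le|Z|$. By (3), $|Z|/u\to1$ with all moments, and $\|\theta\|\to1$ in probability. By compactness, $\theta$ then approaches the set
$$V^*=\{v(\tau):|v(\tau)|=1\}.$$

**2.** *One cell.* Replace the increments by the Poisson process of Lemma 2.1. This costs $O(\Delta)=o(\rho_n)$ and makes the cells independent. For the $p$th cell put
$$
\Lambda=Ns(x_p),\quad f(t)=\frac{s_\Delta(x_p+\delta t)}{s(x_p)},\quad w(t)=\frac{s(x_p+\delta t)}{s(x_p)},\quad \alpha=\frac{\delta s'(x_p)}{s(x_p)} .
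$$
Let $\bar s$ be the centring function, $\mathbb E\hat s_n$ or $s$. At $x=x_p+\delta t$,
$$
\frac{\sqrt N}\sigma\,\frac{\hat s_n(x)-\bar s(x)}{\sqrt{s(x)}}=\frac{S\cdot v(t)+\beta(t)}{\sqrt{w(t)}},\qquad
\beta(t)=\frac{\sqrt\Lambda}\sigma\Big(\Pi f(t)-\frac{\bar s(x)}{s(x_p)}\Big).
$$
So the level $u$ is exceeded in this cell exactly when $\|S\|_\gamma>u$, where
$$\gamma(t,\iota)=-\ln\big(\sqrt{w(t)}-\iota\beta(t)/u\big).$$
For $\mathcal Z_n$, Lemma 2.1(a) gives $\beta=O(\Delta/n)$. For $\mathcal D_n$, we check in Section 5.2 that $L\sup\beta^2=O(\rho_n)$. Thus Proposition 3.1 applies with $\epsilon=C\sqrt{\rho_n}$.

A uniform change of $\gamma$ by $o(\rho_n/L)$ changes the main terms of (1) by $o(\rho_n)$. We may therefore compute $\Gamma$ from
$$
\gamma_0(t,\iota)=-\alpha t/2+\iota\beta(t)/u,\tag{4}
$$
and take $\beta=0$ for $\mathcal Z_n$. Write the exceedance probability of the cell as $Q(u)(1+r_p)$.

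**3.** *Symmetry.* The function $h_3$ is odd, so $\mathbb E_uh_3=0$. Moreover,
$$f-1=\alpha t+\Delta s_1(x_p)/s(x_p)+O(\delta^2)+o(\Delta).$$
In the setting of Theorem 3.2 this gives $\mathbb E_uH=O(L/m+L\Delta)$. Since $\mathbb E_uH^2=O(\epsilon^2)$ and $\omega\le m^{-3/2}$, we get $r_p=O(\rho_n)$.

For the bases (i)–(iii), $\psi(-t)=R\psi(t)$ with a diagonal orthogonal matrix $R$, which preserves $\mathbb P_u$. The part of $h_2$ that comes from $\alpha t$ changes sign under $R$. In cases (i) and (ii) we have $\omega\le m^{-7/2}$, and therefore
$$
r_p=\frac{u^2\Delta s_1(x_p)}{2s(x_p)}+\mathbb E_u\big[(|Z|^2-d)\Gamma\big]+\frac12\mathbb E_uH^2+o(\rho_n).\tag{5}
$$
In case (iii) a term $O(\sqrt{L/N})$ must be added, here and in the next step.

**4.** *The product over cells.* Suppose that $r_p=O(\rho_n)$. Put $\bar r=m^{-1}\sum_p r_p$ and $y=-\ln A_m(u)$. Since $Q(u)\to0$,
$$
\prod_p\big(1-Q(u)(1+r_p)\big)=e^{-y(1+\bar r+o(\rho_n))}=e^{-y}-\bar r\,ye^{-y}+o(\rho_n).\tag{6}
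$$
At the endpoints of $\mathcal U_m$ the product is within $m^{-2}$ of $0$ or $1$. By monotonicity, outside $\mathcal U_m$ the distribution function differs from $A_m$ by $O(m^{-2}+\Delta)=o(\rho_n)$. This proves Theorem 3.2.

Outside $\mathcal U_m'$ we have $ye^{-y}=o(1)$. Hence Theorems 3.3 and 3.5 follow from (6) once we show that $r_p=O(\rho_n)$ on $\mathcal U_m$, and that $\bar r=\mathcal E_n+o(\rho_n)$, respectively $\bar r=\mathcal E^*_n+o(\rho_n)$, on $\mathcal U_m'$. We do this in Sections 4–6 by evaluating (5). ∎

These evaluations use a bound on the set of directions in which the maximum defining $\|z\|$ is nearly degenerate. Let $V=\{v(\tau)\}$, and let $v^*=v^*(z)$ maximize $z\cdot v$ over $V$. Put
$$
q(z)=\inf_{v\in V,\ v\ne v^*}\frac{z\cdot(v^*-v)}{|v^*-v|^2},
$$
so that $q(z)=0$ if the maximizer is not unique. Since $-\ln x\ge1-x$ and $\|\theta\|\le1$,
$$
-\ln\frac{\theta\cdot v}{\|\theta\|}\ge\theta\cdot(v^*-v)\ge q(\theta)|v-v^*|^2\qquad\text{whenever }\theta\cdot v>0.\tag{7}
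$$

**Lemma 3.6.** *If $\theta$ is uniform on the unit sphere, then $\mathbb P\{q(\theta)<y\}\le Cy$ for all $y>0$.*

This is a quantitative form of the almost everywhere second differentiability of convex functions. It is proved in Appendix A.3 by the usual maximal function argument.

## 4. Stationary case

### 4.1. The quadratic term

For the trigonometric basis, $V^*=V$ and $v(t_0)\cdot\psi(t)=d^{-1/2}\sum_{|j|\le J/2}e^{2\pi\mathrm ij(t-t_0)}$. There are $(3d^2+1)/4$ triples of integers in $[-J/2,J/2]$ with sum zero. Hence $\int(v\cdot\psi)^3dt=\pm k_J$ for all $v\in V^*$.

The norm of $H-h_3$ in $L^2(\mathbb P_u)$ is $O(L/m+L\Delta)=o(\sqrt{\rho_n})$. By Step 1 above,
$$
\frac12\mathbb E_uH^2=\frac{k_J^2u^6}{72\Lambda}+o(\rho_n).\tag{8}
$$

### 4.2. Averaging over shifts

Regard $I$ as a circle. The function $\gamma_0(t)=-\alpha t/2$ has mean zero and a jump of size $\chi=|\alpha|/2$ at the point $\frac12\equiv-\frac12$, where we give it the larger of its two values. This jump produces the exponent $3/2$.

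Let $t^*$ maximize $|\theta\cdot v(t)|$, and put $U(x)=-\ln(|\theta\cdot v(t^*+x)|/\|\theta\|)$ for $x\in I$. Shifts of $t$ act on $\mathbb R^d$ by orthogonal maps that preserve $\mathbb P_u$. So in $\mathbb E_u[(|Z|^2-d)\Gamma]$ we may replace $\Gamma$ by its average over all shifts,
$$
\bar\Gamma(\theta)=\int\max_{x\in I}\{\gamma_0(t+x)-\gamma_0(t)-U(x)\}\,dt\ \ge0 .
$$
Let $M(k)$ denote the same integral with $kx^2$ in place of $U(x)$.

By reflection we may assume $\alpha\ge0$. Write $t=\frac12-y$ with $0<y<1$. The increment $\gamma_0(t+x)-\gamma_0(t)$ equals $\chi-\chi x$ for $x\ge y$ and is at most $-\chi x$ for $x<y$. So the integrand of $M(k)$ is at most
$$(\chi-ky^2)_++\min(\chi,\chi^2/k),$$
and for $y\le\frac12$ it is at least $(\chi-\chi y-ky^2)_+$. Integration gives
$$
M(k)\le2\chi^{3/2}k^{-1/2}\ \text{ for all }k>0,\qquad M(k)=\tfrac23\chi^{3/2}k^{-1/2}+O(\chi^2)\ \text{ for fixed }k.\tag{9}
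$$

### 4.3. The linear term

Put $\lambda=|v'(t)|^2=\pi^2J(J+2)/3$. The correlation $v(0)\cdot v(x)=1-\lambda x^2/2+O(x^4)$ has modulus less than $1$ for $x\in I\setminus\{0\}$. Also $|\theta-v^*|^2=2-2\|\theta\|$. So, when $\|\theta\|$ is close to $1$, the function $\theta\cdot v(t^*+x)$ is $C^2$-close to this correlation up to sign. Note that $U(0)=U'(0)=0$.

Fix a small $\eta>0$. It follows that there are $\eta',x_0,c>0$ such that $\|\theta\|\ge(1+\eta')^{-1}$ implies
$$|U(x)-\lambda x^2/2|\le\eta x^2\ \text{ for }|x|\le x_0,\qquad U(x)\ge c\ \text{ for }|x|>x_0 .$$
For small $\chi$ only $|x|\le x_0$ matters in the maxima. Hence, for these $\theta$,
$$M(\lambda/2+\eta)\le\bar\Gamma(\theta)\le M(\lambda/2-\eta).$$

For the other directions we use (7). Two points of $V$ with opposite signs $\iota$ are at distance at least $2/\sigma$, and the first harmonic gives $|v(t+x)-v(t)|\ge c|x|$ for $x\in I$. Thus $U(x)\ge cq(\theta)x^2$, and (9) gives $\bar\Gamma\le C\chi^{3/2}q(\theta)^{-1/2}$. By Lemma 3.6, $\mathbb Eq(\theta)^{-1/2}<\infty$. In these directions $\|Z\|>u$ forces $|Z|>(1+\eta')u$. Since $|Z|$ and $\theta$ are independent under $\mathbb P$, (3) shows that they contribute $o(\chi^{3/2})$.

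Letting $\eta\to0$, we obtain
$$
\mathbb E_u\big[(|Z|^2-d)\Gamma\big]=\frac{u^2|\alpha|^{3/2}}{3\sqrt\lambda}+o(\rho_n).\tag{10}
$$
By (5), (8) and (10), $r_p=O(\rho_n)$. On $\mathcal U_m'$ we replace $u^2$ by $2L$ and the averages over $p$ by integrals, which gives $\bar r=\mathcal E_n+o(\rho_n)$. Theorem 3.3(i) is proved.

## 5. Legendre polynomials

We prove Theorems 3.3(ii) and 3.5 together.

### 5.1. Properties of the basis

For $j\ge1$ we have $|P_j|<1$ on $(-1,1)$, $P_j(\pm1)=(\pm1)^j$ and $P_j'(1)>0$. So $V^*$ consists of the four points $v(\pm\frac12,\iota)$. The maps $z\mapsto-z$ and $z\mapsto Rz$ generate a group that permutes these points transitively.

Let $v_0=v(\frac12)$. Then $v_0\cdot v<1$ on $V\setminus\{v_0\}$, and $v_0\cdot v'(\frac12)>0$. Hence $v_0\cdot(v_0-v)\ge2c_0|v_0-v|$ on $V$ for some $c_0>0$, and so
$$
\theta\cdot(v_0-v)\ge c_0|v_0-v|\qquad\text{for }v\in V,\ |\theta-v_0|\le c_0.\tag{11}
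$$
By the three-term recurrence, $\int t\psi_i\psi_jdt=0$ unless $|i-j|=1$, and
$$\int t\psi_j\psi_{j+1}dt=\frac{j+1}{2\sqrt{(2j+1)(2j+3)}}.$$
The coordinates of $v_0$ are $\sqrt{2j+1}/d$. Therefore
$$
\int(v_0\cdot\psi)^2t\,dt=\frac J{2d},\qquad\int(v_0\cdot\psi)^3dt=k_J.\tag{12}
$$
By Adams' formula all integrals $\int_{-1}^1P_iP_jP_l$ are nonnegative, so $k_J>0$. For example, $k_1=5/4$.

### 5.2. The bias

For $\mathcal D_n$ we have $\beta=d^{-1}\sqrt\Lambda\,[\Pi(f-w)+\Pi w-w]$. Lemma 2.1 and Taylor's formula give, in the norm of $C^1(I)$,
$$
\Pi(f-w)=\frac{\Delta s_1(x_p)}{s(x_p)}+o(\Delta),\qquad
\Pi w-w=\frac{\delta^rs^{(r)}(x_p)}{r!\,s(x_p)}(\Pi t^r-t^r)+o(\delta^r).
$$
The function $t^r-\Pi t^r$ vanishes if $r\le J$, and equals $P_r(2t)/\binom{2r}r$ if $r=J+1$. Hence $\|\beta\|_{C^1}=O(\sqrt{\rho_n/L})$ and
$$
\beta(\pm\tfrac12)=\frac{\sqrt N\,B_\pm(x_p)}{d\sqrt{s(x_p)}}+o\big(\sqrt{\rho_n/L}\big).\tag{13}
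$$

### 5.3. The linear term

The basis contains $1$ and a multiple of $t$. So $\tau\mapsto v(\tau)$ is one-to-one with a Lipschitz inverse, and we may regard $\gamma_0$ as a function on $V$. By (4), it is Lipschitz with constant $\ell=C\epsilon/L\ge1/m$.

By Lemma 3.6, $v^*(Z)$ is almost surely unique. Write $\Gamma=\gamma_0(v^*)+\Gamma_1$. The first summand of (4), evaluated at $v^*(z)$, changes sign under $z\mapsto Rz$. The second changes sign under $z\mapsto-z$. Thus
$$\mathbb E_u[(|Z|^2-d)\gamma_0(v^*)]=0.$$
By (7),
$$
0\le\Gamma_1(\theta)\le\max_{0\le x\le2}\big(\ell x-q(\theta)x^2\big)\le\min\Big(2\ell,\frac{\ell^2}{4q(\theta)}\Big).
$$
Lemma 3.6 now gives $\mathbb E\Gamma_1(\theta)\le C\ell^2\ln(2/\ell)\le C\epsilon^2$.

Once $\ell\le c_0$, (11) and the first inequality in (7) show that $\Gamma_1=0$ within distance $c_0$ of $V^*$. In the other directions $\|\theta\|\le(1+\eta)^{-1}$ for a fixed $\eta>0$. Using (3) and the independence of $|Z|$ and $\theta$, we conclude that
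$$
\mathbb E_u\big[(|Z|^2-d)\Gamma\big]=O(m^{-c}\epsilon^2)=o(\rho_n).\tag{14}
$$

### 5.4. The quadratic term

Under $\mathbb P_u$, the law of $\theta$ tends to the uniform law on $V^*$. Near $v(\pm\frac12,\iota)$ we have $\Gamma=\gamma_0(\pm\frac12,\iota)$. There, by (12),
$$
H=\iota\Big(\frac{k_Ju^3}{6\sqrt\Lambda}+u\beta(\pm\tfrac12)\Big)\pm\frac{\alpha u^2}4\Big(\frac Jd-1\Big)+o(\epsilon)
$$
in probability. Since $|H|\le C\epsilon(1+|Z|/u)^3$, this also holds in $L^2(\mathbb P_u)$. The mixed product disappears on averaging over $\iota$, so
$$
\frac12\mathbb E_uH^2=\frac14\sum_\pm\Big(\frac{k_Ju^3}{6\sqrt\Lambda}+u\beta(\pm\tfrac12)\Big)^2+\frac{\alpha^2u^4}{32d^2}+o(\rho_n).\tag{15}
$$

By (5), (14) and (15), $r_p=O(\rho_n)$. On $\mathcal U_m'$, replace $u^2$ by $2L$ and average over $p$. With $\beta=0$ this gives $\mathcal E_n$ and proves Theorem 3.3(ii). With (13) it gives $\mathcal E_n^*$; the first term of (5) is then negligible because $2L^2\Delta\le L^3/N+NL\Delta^2$. This proves Theorem 3.5.

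## 6. Wavelets

For $J=0$ we have $\Gamma=\max\gamma_0=|\alpha|/4$. Formula (8) holds with $k_0=1$, for the same reason as before. So (5) becomes
$$
r_p=\frac{u^2\Delta s_1(x_p)}{2s(x_p)}+\frac{u^2|\alpha|}4+\frac{u^6}{72\Lambda}+o(\rho_n)+O(\sqrt{L/N}),
$$
which yields the expansion in case (iii).

To see that the last remainder is needed, take a compound Poisson process without drift, with $s=\mathbf 1_{(1,2)}$ and $D\subset(1,2)$. Then $\mathbb E\hat s_n=e^{-\Delta}$, and $\sqrt N\mathcal Z_n$ takes only the values $|k-Ne^{-\Delta}|/\sqrt N$, $k\in\mathbb Z$. The interval on which $\frac14\le A_m\le\frac34$ has length of order $L^{-1/2}$. It contains $O(\sqrt{N/L})$ of these values, and its probability tends to $\frac12$. So $F_n$ has a jump of size at least $c\sqrt{L/N}$, and no continuous function approximates it to a smaller order. This completes the proof of Theorem 3.3.

## 7. Discussion

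The three exponents in $\vartheta_m$ reflect how the basis sees the slope of $s$.

1. A Legendre estimate attains its high maxima at the ends of the cells. The first-order effects of the two ends cancel, which gives $m^{-2}$.
2. A trigonometric estimate identifies the two ends. The slope becomes a jump of order $1/m$, which matters on an arc of length $m^{-1/2}$. This gives $m^{-3/2}$.
3. A histogram always selects the end where $s$ is smaller, which gives $m^{-1}$.

It is important to keep the exact tail $Q$, which is one fixed function of one variable, in the accompanying law. For Legendre polynomials, [13] uses $\exp\{-4m(1-\Phi(u))\}$ instead. When $J=1$, $\|Z\|$ is the larger modulus of two standard normal variables with correlation $-\frac12$. Hence $Q(u)=4(1-\Phi(u))-e^{-(2/3+o(1))u^2}$, and that closed form is at distance at least $m^{-1/3-o(1)}$ from $A_m$.

The closed form in [12, Theorem 3.7] comes from a tail formula with a summand $1-\Phi(u)$. This summand should be absent on a full period. For three basis functions, the density computed in [12, Section 4.2] integrates to the one-sided tail $\sqrt{2/3}\,e^{-u^2/2}+O(e^{-3u^2/2})$. Our proofs do not use any result of [12].

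We have considered a fixed process and a fixed $J$. The exact rate for growing $J$, or for wavelets with overlapping supports, is not addressed here.

## Appendix A. Some proofs

### A.1. Proof of Lemma 2.1

Choose $\varrho>0$ so that the closed $2\varrho$-neighbourhood of $D$ avoids $0$ and lies in the interval from (A1). For $0<\eta<\varrho$ put $g=s\mathbf 1_{\{|x|>\eta\}}$ and $\lambda=\int g$. Write $X=X'+X''$, where $X''$ is compound Poisson with Lévy density $g$ and $X'$ is independent of it.

The jumps of $X'$ are bounded by $\eta$, so $\ln\mathbb Ee^{\pm yX'_\Delta}\le C\Delta(1+y^2)e^{\eta y}$ for $y>0$. Taking $y=\ln(1/\Delta)/(2\eta)$ gives
$$
\mathbb P\{|X'_\Delta|>\varrho\}\le C\Delta^{\varrho/(2\eta)}\le C\Delta^2n^{-5}.\tag{16}
$$
The last inequality holds for a small fixed $\eta$, because $\Delta\le n^{\varkappa-1}$.

Now condition on the number of jumps of $X''$. The event of no jumps is controlled by (16), and we obtain (a) with
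$$
s_\Delta(x)=e^{-\lambda\Delta}\sum_{k\ge1}\frac{\Delta^{k-1}}{k!}\,\mathbb Eg^{*k}(x-X'_\Delta).
$$
The terms with $k\ge3$ sum to $O(\Delta^2)$, since $g^{*k}\le\lambda^{k-1}\sup g$. The function $g*g$ is bounded and uniformly continuous, so the term $k=2$ equals $\frac\Delta2g*g+o(\Delta)$.

For $k=1$, take a compactly supported $C^2$ function $\tilde g$ equal to $s$ on the $\varrho$-neighbourhood of $D$. It lies in the domain of the generator $\mathcal A$ of $-X'$ [18, Theorem 31.5]. By (16), uniformly on $D$,
$$\mathbb Eg(x-X'_\Delta)=s(x)+\Delta\mathcal A\tilde g(x)+o(\Delta).$$
Thus $s_1=\mathcal A\tilde g-\lambda s+\frac12g*g$. By (a), this function does not depend on $\eta$.

For (b), consider the increments that fall in $D$ and contain a jump of $X''$. Their number is binomial with parameters $n$ and $\pi_\Delta=\Delta\int_Ds_\Delta$. Given this number, they are independent with density proportional to $s_\Delta$. The total variation distance between this binomial law and the Poisson law with the same mean is at most $\pi_\Delta$ [3]. By (16), the probability that any other increment falls in $D$ is $o(\Delta)$. ∎

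### A.2. Proof of Proposition 3.1

We use Cramér's exponential tilting; see [16] for its multivariate form. Put $h=h_2+h_3$, $\ P=1+h+h^2/2>0$ and $K=\{z:\|z\|_\gamma\le u\}$. The set $K$ is convex and compact. The standard normal density in any dimension is denoted by $\phi$.

**1.** *A non-lattice inequality.* We claim that
$$
\int(1-\cos(\xi\cdot\psi))\,dt\ge c\min(|\xi|^2,1)\qquad\text{if }|\xi_0|\le\pi.\tag{17}
$$
Near $\xi=0$ this follows from orthonormality. If the integral vanishes, the continuous function $\xi\cdot\psi$ is a constant in $2\pi\mathbb Z$, so $\xi=0$. This proves (17) on compact sets.

It remains to consider $J\ge1$ and large $\xi$. Let $\psi_*=(\psi_1,\dots,\psi_J)$. The vectors $\psi_*'(t)$ span $\mathbb R^J$, because no nontrivial combination of $\psi_1,\dots,\psi_J$ is constant. So $(t_1,\dots,t_J)\mapsto\sum\psi_*(t_i)$ is a diffeomorphism near some point. Hence the $J$-fold convolution of the law of $\psi_*$ has an absolutely continuous component. The Riemann–Lebesgue lemma gives $\limsup_{|\xi_*|\to\infty}|\int e^{\mathrm i\xi_*\cdot\psi_*}dt|<1$, and (17) follows.

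**2.** *Smoothing.* Let $\tilde S=S+\Lambda^{-1}(0,Y_1,\dots,Y_J)$, where the $Y_j$ are standard normal and independent of each other and of $S$. Outside an event of probability $O(m^{-10})$,
$$\big|\|\tilde S\|_\gamma-\|S\|_\gamma\big|\le C\sqrt L/\Lambda .$$
Such a change of level amounts to adding a constant $O(1/\Lambda)$ to $\gamma$, which changes the main terms of (1) by $O(L/\Lambda)$. Both $L/\Lambda$ and $m^{-10}/Q(u)$ are $O(\epsilon^2/L)$. It therefore suffices to prove (1) for $\tilde S$.

**3.** *A local expansion.* The coordinate $\tilde S_0$ lies in a lattice of span $\Lambda^{-1/2}$. Let $\mu$ be the product of $\Lambda^{-1/2}$ times counting measure on this lattice and Lebesgue measure on $\mathbb R^J$. The cumulant generating function of $\tilde S$ is
$$
\mathcal K(\zeta)=\Lambda\int\Big(e^{\zeta\cdot\psi/\sqrt\Lambda}-1-\frac{\zeta\cdot\psi}{\sqrt\Lambda}\Big)f\,dt+\frac1{2\Lambda^2}\sum_{j\ge1}\zeta_j^2 .
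$$
Put $\Sigma=\int\psi\psi^\top f\,dt$ and $c_3(\zeta)=(6\sqrt\Lambda)^{-1}\int(\zeta\cdot\psi)^3f\,dt$. For complex $\zeta$ with $|\zeta|\le\sqrt\Lambda$,
$$
\mathcal K(\zeta)=\tfrac12\zeta\cdot\Sigma\zeta+c_3(\zeta)+O\big((1+|\zeta|^4)/\Lambda\big).\tag{18}
$$
In particular, $\mathcal K\le L$ at $\pm\sqrt L$ times a coordinate vector. By Markov's inequality, $\tilde S$ lies outside the cube $\mathcal C=\{\max_j|z_j|\le11\sqrt L\}$ with probability $O(m^{-10})$.

For $z\in\mathcal C$ in the support of $\mu$, put $y=\Sigma^{-1}z$. By Fourier inversion, the $\mu$-density of $\tilde S$ is
$$
p(z)=(2\pi)^{-d}\int_{|\xi_0|\le\pi\sqrt\Lambda}e^{\mathcal K(y+\mathrm i\xi)-(y+\mathrm i\xi)\cdot z}\,d\xi .
$$
By (17),
$$\operatorname{Re}\mathcal K(y+\mathrm i\xi)-\mathcal K(y)\le-c\min(|\xi|^2,\Lambda)-\frac1{2\Lambda^2}\sum_{j\ge1}\xi_j^2 .$$
So the region $|\xi|>\Lambda^{1/6}$ contributes $O(\Lambda^{-1})e^{\mathcal K(y)-y\cdot z}$.

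For $|\xi|\le\Lambda^{1/6}$, the difference $c_3(y+\mathrm i\xi)-c_3(y)=O((L+|\xi|^2)|\xi|/\sqrt\Lambda)$ is bounded. By (18), the integrand there equals
$$
e^{-z\cdot\Sigma^{-1}z/2+c_3(y)}\,e^{-\xi\cdot\Sigma\xi/2}\Big[1+c_3(y+\mathrm i\xi)-c_3(y)+O\Big(\frac{L^2(1+|\xi|)^6}\Lambda\Big)\Big].
$$
The terms odd in $\xi$ integrate to zero. With $\phi_\Sigma$ denoting the $\mathcal N(0,\Sigma)$ density, we get
$$
p(z)=\phi_\Sigma(z)\exp\Big\{c_3(y)-\frac1{2\sqrt\Lambda}\int(y\cdot\psi)(\psi\cdot\Sigma^{-1}\psi)f\,dt+O(L^2/\Lambda)\Big\}.
$$
Since $\sup|f-1|\le\epsilon/L$, the exponent is $h_3+O(\epsilon^2/L)$, and $\ln(\phi_\Sigma/\phi)=h_2+O(\epsilon^2/L)$. On $\mathcal C$ we have $h=O(\epsilon)$, while the $\mu$-integral of $\phi P$ outside $\mathcal C$ is $O(m^{-10})$. Therefore
$$
\mathbb P\{\tilde S\notin K\}=\big(1+O(\epsilon^3+\epsilon^2/L)\big)\int_{K^c}\phi P\,d\mu+O(m^{-10}).\tag{19}
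$$

**4.** *The integral against Lebesgue measure.* The function $\Gamma$ is constant on rays, and $|\Gamma|\le\epsilon/L$. In polar coordinates, the substitution $z=e^{-\Gamma(x)}x$ maps $\{\|x\|>u\}$ onto $K^c$ with Jacobian $e^{-d\Gamma}$. For measurable $g\ge0$ this gives
$$
\int_{K^c}\phi g\,dz=Q(u)\,\mathbb E_u\Big[g(e^{-\Gamma}Z)\exp\big\{\tfrac12|Z|^2(1-e^{-2\Gamma})-d\Gamma\big\}\Big].\tag{20}
$$
Write $\Omega(z)=1+|z|/\sqrt L$. By (3) and (20), for each fixed $k$,
$$
\int_{K^c}\Omega^k\phi\,dz\le C_kQ(u).\tag{21}
$$
We have $|h|\le C\epsilon\Omega^3$ and $|\nabla h|\le C\epsilon L^{-1/2}\Omega^2$. Hence $h(e^{-\Gamma}Z)=h(Z)+O(\Omega^3\epsilon^2/L)$. The exponent in (20) is $(|Z|^2-d)\Gamma+O(\Omega^2\epsilon^2/L)$. Expanding the exponential to second order and bounding the remainder by (3), we obtain
$$
\int_{K^c}\phi P\,dz=Q(u)\Big(1+\mathbb E_uH+\tfrac12\mathbb E_uH^2+O(\epsilon^3+\epsilon^2/L)\Big).\tag{22}
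$$

**5.** *Replacing $\mu$ by Lebesgue measure: first order.* We use two standard bounds for an integrable function $g$ on $\mathbb R$. Its Riemann sum with span $\Lambda^{-1/2}$ differs from its integral by at most $\Lambda^{-1/2}\operatorname{TV}(g)$, where $\operatorname{TV}$ is the total variation. If $g$ is absolutely continuous, the difference is also at most $\Lambda^{-1}\operatorname{TV}(g')$.

Each line parallel to the $z_0$-axis meets $K^c$ in two half-lines or lies in $K^c$. So, for a smooth $G$ vanishing at infinity, the variation of $G\mathbf 1_{K^c}$ along the line is at most $2\int|\partial_0G|\mathbf 1_{K^c}dz_0$.

Take $G=\phi(P-1)$, for which $|\partial_0G|\le C\epsilon\sqrt L\,\Omega^7\phi$. By (21), the error for this part is
$$O(\epsilon\sqrt{L/\Lambda})Q(u)=O(\epsilon^2/L)Q(u).$$
For $G=\phi$ the same argument gives $O(\sqrt{L/\Lambda})Q(u)$. This finishes the proof when $J=0$.

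**6.** *Replacing $\mu$ by Lebesgue measure: second order.* Let $J\ge1$. We must bound the Riemann error of
$$
g(x)=\phi(x)\big(1-e^{-W(x)}\big),\qquad W(x)=-\ln\mathbb P\{(x,Z_1,\dots,Z_J)\in K\}.
$$
Marginals of log-concave functions are log-concave [15], so $W:\mathbb R\to[0,\infty]$ is convex.

Put $x_1=u\sqrt{\sigma^2-1/8}$. We have $\|(x,z')\|_\gamma\le e^{\epsilon/L}(|x|/\sigma+|z'|)$. Thus, for $|x|\le x_1+1$, the section of $K$ contains a centred ball of radius $cu$, and $0\le W\le1$ there. By convexity, the slopes of $W$ on $[-x_1,x_1]$ lie in $[-1,1]$. It follows that
$$\tilde W(x)=\inf_y\{W(y)+|x-y|\}$$
is convex and $1$-Lipschitz, satisfies $0\le\tilde W\le W$, and equals $W$ on $[-x_1,x_1]$. Put $G=1-e^{-\tilde W}$ and $\tilde g=\phi G\le g$.

The difference $g-\tilde g=\phi(e^{-\tilde W}-e^{-W})$ vanishes on $[-x_1,x_1]$. Both exponentials are unimodal with values in $[0,1]$. Since $u^2\ge(2-o(1))L$,
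$$\operatorname{TV}(g-\tilde g)\le C\phi(x_1)\le Cm^{5/4-\sigma^2}Q(u).$$
So the Riemann error of $g-\tilde g$ is at most $C(\Lambda^{-1}+\omega)Q(u)$.

In the sense of measures, $G''=e^{-\tilde W}\tilde W''-\tilde W'G'\ge-|G'|$. Therefore
$$\tilde g''\ge-|\phi''|G-\varpi|G'|,\qquad\varpi(x)=(2+x^2)\phi(x).$$
The function $G$ is first nonincreasing and then nondecreasing. Integrating by parts on each side of its minimum gives $\int\varpi|G'|\le\int|\varpi'|G$. The measure $\tilde g''$ has total mass zero, so its variation is twice the mass of its negative part. By (21),
$$
\operatorname{TV}(\tilde g')\le C\int(1+|x|)^3g(x)\,dx\le CL^{3/2}Q(u).
$$
The Riemann error of $\tilde g$ is thus $O(L^{3/2}/\Lambda)Q(u)=O(\epsilon^2/L)Q(u)$. Together with (19) and (22), this proves (1). ∎

### A.3. Proof of Lemma 3.6

Suppose that $q(z)<y$. There is $v\in V$ with $r=|v-v^*|>0$ and $z\cdot(v^*-v)<yr^2$. Choose a vector $k$ parallel to a coordinate axis with $|k|=2\sqrt d\,yr$ and $k\cdot(v-v^*)\ge2yr^2$. Then
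$$
\|z+k\|+\|z-k\|-2\|z\|\ge(z+k)\cdot v+(z-k)\cdot v^*-2z\cdot v^*>yr^2=\frac{|k|^2}{4dy}.
$$

On the line through $z$ parallel to $k$, the norm is convex and $1$-Lipschitz. Its second derivative is a positive measure of mass at most $2$. The left-hand side above is at most $|k|$ times the mass of the segment from $z-k$ to $z+k$. Hence the Hardy–Littlewood maximal function of this measure exceeds $1/(8dy)$ at $z$.

By the weak type $(1,1)$ inequality, such points form a set of length at most $Cy$ on each line. Fubini's theorem and a sum over the $d$ axes give $\mathbb P\{q(Z)<y\}\le Cy$. Finally, $q(Z)=|Z|q(\theta)$, so
$$\mathbb P\{q(\theta)<y\}\,\mathbb P\{|Z|\le1\}\le\mathbb P\{q(Z)<y\}\le Cy .\qquad∎$$

## References

1. *Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments.* arXiv:2612.50355.
2. *High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums.* arXiv:2612.33613.
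3. Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* **95**, 473–480.
4. Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.* **113**. arXiv:1508.02973.
5. Cattaneo, M. D. and Yu, R. R. (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.
6. Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
7. Figueroa-López, J. E. (2011). Sieve-based confidence intervals and bands for Lévy densities. *Bernoulli* **17**. arXiv:1104.4389.
8. Figueroa-López, J. E. and Houdré, C. (2009). Small-time expansions for the transition distributions of Lévy processes. *Stochastic Process. Appl.* **119**, 3862–3889.
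9. Hall, P. (1993). On Edgeworth expansion and bootstrap confidence bands in nonparametric curve estimation. *J. Roy. Statist. Soc. B* **55**, 291–304.
10. Kato, K. and Kurisu, D. (2020). Bootstrap confidence bands for spectral estimation of Lévy densities under high-frequency observations. *Stochastic Process. Appl.* **130**. arXiv:1705.00586.
11. Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.
12. Konakov, V. and Panov, V. (2014). Convergence rates of maximal deviation distribution for projection estimates of Lévy densities. arXiv:1411.4750.
13. Konakov, V., Panov, V. and Piterbarg, V. (2020). Extremes of Gaussian non-stationary processes and maximal deviation of projection density estimates. arXiv:2005.11249.
14. Konakov, V. and Piterbarg, V. (1984). On the convergence rate of maximal deviation distribution for kernel regression estimates. *J. Multivariate Anal.* **15**, 279–294.
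15. Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343.
16. Robinson, J., Höglund, T., Holst, L. and Quine, M. P. (1990). On approximating probabilities for small and large deviations in $\mathbb R^d$. *Ann. Probab.* **18**, 727–753.
17. Rüschendorf, L. and Woerner, J. (2002). Expansion of transition distributions of Lévy processes in small time. *Bernoulli* **8**, 81–96.
18. Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press.
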